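# The exact asymptotic complexity of the inertial reflected Krasnosel'skiĭ–Mann iteration with variable parameters below the critical relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial reflected Krasnosel'skiĭ–Mann iteration for a nonexpansive mapping with a fixed point in a Hilbert space. Weak convergence is proved for arbitrary inertial parameters $\theta_n\in[0,\theta]$, $0<\theta<1$, and arbitrary relaxation parameters $\alpha_n\in[0,\alpha_*(\theta)]$ with divergent sum. The explicit bound $\alpha_*(\theta)$ cannot be increased. If the $\alpha_n$ stay uniformly below it, the last residual is $o((\alpha_1+\dots+\alpha_N)^{-1/2})$. For every such parameter sequence we also find the exact leading constant. Starting at rest within distance one of a fixed point, in dimension at least two, the worst-case value of the smallest of the first $N$ residuals is $(1+o(1))/\sqrt{e\Sigma_N}$, where $\Sigma_N$ is explicit. The same formula holds for the last residual when the parameters vary slowly and $\inf\alpha_n>0$. An application to three-operator splitting is included.

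**Keywords:** Krasnosel'skiĭ–Mann iteration; inertia; reflection; weak convergence; worst-case complexity

**2020 MSC:** 47H05; 47H09; 47J26; 65K15

## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. Its fixed point set is $F(T)$, and $R:=I-T$. The classical way to approximate a point of $F(T)$ is the Krasnosel'skiĭ–Mann iteration
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n.\tag{1}$$
Its residual $\|Rx_n\|$ is nonincreasing and is $O((\sum_{j<n}\alpha_j(1-\alpha_j))^{-1/2})$ [4]. Tight Hilbert space bounds, in which the constant $e^{-1/2}$ appears asymptotically, are due to Gu and Yang [8] for $\alpha_n\equiv\frac12$ and to Lieder [12] for constant $\alpha_n\ge\frac12$.

Dong, Cho and Rassias [7] added two extrapolations to (1): given $x_0,x_1\in H$,
$$\begin{cases}z_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}=(1-\alpha_n)y_n+\alpha_nTz_n.\end{cases}\tag{2}$$
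The choice $\delta_n\equiv1$ gives the *inertial reflected iteration*
$$x_{n+1}=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big)+\alpha_nT(2x_n-x_{n-1}).\tag{3}$$
Iyiola, Enyi and Shehu [9] treated $\theta_n\equiv0$. Izuchukwu and Shehu [10, Theorem 3.1] proved weak convergence of (3) when $F(T)\ne\emptyset$, $\theta_n\equiv\theta$ and, for some $\epsilon>2$,
$$0<\alpha_n\le\alpha_{n+1}\le\frac1{1+\epsilon},\qquad 0\le\theta<1-\sqrt{2/\epsilon}.\tag{4}$$

The strongest published result for (3) that we know is due to Cortild and Peypouquet [5], who also allow errors and families of quasi-nonexpansive mappings. They assume that $\inf\alpha_n>0$, that $(1-\alpha_n)\theta_n+\alpha_n\delta_n$ is nondecreasing, and that a strict compatibility inequality holds. For (3) with constant parameters this inequality is $\alpha<\alpha_*(\theta)$, where $\alpha_*(\theta)$ is the positive root of
$$(1-\theta)(2+\theta)\alpha^2+(1-\theta+2\theta^2)\alpha=(1-\theta)^2.\tag{5}$$
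They obtain the rate $o(N^{-1/2})$ for the best iterate, and they test their inequality numerically on rotations. Rotations also determine the sharp step size of related reflected splittings [14].

These results restrict how the parameters may vary, and they do not identify the worst-case speed of a given choice.

*Question:* Does (3) converge without monotonicity or a positive lower bound on its parameters, and exactly how fast is it for a given parameter sequence?

Our answers are as follows, assuming $F(T)\neq\emptyset$ and $\sum\alpha_n=\infty$.

- Weak convergence holds for all sequences in the closed rectangle $[0,\alpha_*(\theta)]\times[0,\theta]$, $0<\theta<1$. Neither the bound $\alpha_*(\theta)$ nor the divergence condition can be relaxed (Theorem 3.1, Remark 3.4).
- If $\sup\alpha_n<\alpha_*(\theta)$, we obtain the optimal order for the last iterate and the exact asymptotic worst-case constant for the best iterate (Theorem 3.2). For slowly varying parameters with $\inf\alpha_n>0$, and in particular under (4), the constant is also exact for the last iterate.
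- The order and the best-iterate constant extend to (2) under a positivity condition. This includes (1) with $\sup\alpha_n<1$. With optimal constant parameters, reflection divides the asymptotic worst-case number of iterations by $(20+14\sqrt7)/27\approx2.11$ (Section 5).

The main tool is a nonincreasing majorant of a moving average of the residuals (Lemma 2.2). Its construction draws on three known ideas: the backward coefficients of Attouch and Cabot [1], the transportation formula of Burachik, Sagastizábal and Svaiter [3], and the comparison of an iterate with its weighted past, as in Zames–Falb multiplier arguments (see [11]).

Section 2 develops the energy estimates, and Section 3 contains the main results. Section 4 treats monotone inclusions, Section 5 compares parameter choices, and Section 6 records what is left open.

We use the quadratic form $G(x,r):=2\langle x,r\rangle-\|r\|^2$ on $H\times H$. Nonexpansiveness says precisely that $G(x-y,Rx-Ry)\ge0$ for all $x,y$.

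**Lemma 1.1** (cf. [3]). *Let $(\bar z,\bar r)=\sum_j\pi_j(z_j,Rz_j)$ be a finite convex combination, and put $C:=\sum_j\pi_jG(z_j-\bar z,Rz_j-\bar r)$. Then $C\ge0$ and, for every $z\in H$,*
$$G(z-\bar z,Rz-\bar r)+C=\sum_j\pi_jG(z-z_j,Rz-Rz_j)\ge0.$$
*If the weights are multiplied by $1-\beta$ and $(z,Rz)$ is added with weight $\beta\in[0,1]$, then $C$ becomes $(1-\beta)\big(C+\beta G(z-\bar z,Rz-\bar r)\big)$.*

*Proof.* Both formulas, as well as $2C=\sum_{j,l}\pi_j\pi_lG(z_j-z_l,Rz_j-Rz_l)$, are variance identities valid for every quadratic form. ∎

**Lemma 1.2.** *If nonnegative sequences satisfy $t_{n+1}\le\mu t_n+\eta_n$ with $0\le\mu<1$, then $\|t\|_{\ell^q}\le(t_1+\|\eta\|_{\ell^q})/(1-\mu)$ for $1\le q\le\infty$.*

*Proof.* Apply the triangle inequality to finite sections. ∎

**Lemma 1.3** (Browder [2], Opial [13]). *If $F(T)\ne\emptyset$, $Rx_n\to0$, and $\lim\|x_n-p\|$ exists for each $p\in F(T)$, then $\{x_n\}$ converges weakly to a point of $F(T)$.*

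## 2. Perspectives from discrete dynamical systems

In (2) we always assume that $\alpha_n\in[0,1]$, $\theta_n\ge0$, $\{\delta_n\}$ is nonnegative and bounded, and
$$\mu_n:=(1-\alpha_n)\theta_n+\alpha_n\delta_n\le\bar\mu<1.$$
With $d_n:=x_n-x_{n-1}$ and $r_n:=Rz_n$, the iteration becomes
$$d_{n+1}=\mu_nd_n-\alpha_nr_n.\tag{6}$$
Define the bounded scalar sequences
$$m_n:=\sum_{j\ge n}\mu_n\cdots\mu_j,\qquad h_n:=\alpha_n(1+m_{n+1}),\qquad b_1:=0,\quad b_{n+1}:=\mu_nb_n+\alpha_n,$$
and put
$$\sigma_n:=h_n\big(1-h_n+2(\delta_n-m_n)b_n\big),\qquad \Sigma_N:=\sum_{n=1}^N\sigma_n,\qquad S_N:=\sum_{n=1}^N\alpha_n.\tag{7}$$

Since $m_n=\mu_n(1+m_{n+1})$, the point $w_n:=x_n+m_nd_n$ satisfies $w_{n+1}=w_n-h_nr_n$. Given a bounded sequence $c_n\ge0$, define
$$D_n(d,r):=h_n(1-h_n)\|r\|^2+2h_n(m_n-\delta_n)\langle d,r\rangle+c_n\|d\|^2-c_{n+1}\|\mu_nd-\alpha_nr\|^2.$$
For $p\in F(T)$ let $\Gamma_n:=\|w_n-p\|^2+c_n\|d_n\|^2$ and $g_n:=G(z_n-p,r_n)\ge0$. Expanding $\|w_n-p-h_nr_n\|^2$ with $w_n=z_n+(m_n-\delta_n)d_n$ gives the energy identity
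$$\Gamma_{n+1}=\Gamma_n-h_ng_n-D_n(d_n,r_n).\tag{8}$$
Our rate estimates use the following condition on the parameters.

**(P)** There are a bounded sequence $c_n\ge0$ and $\varepsilon>0$ such that $D_n(d,r)\ge\varepsilon\alpha_n(\|d\|^2+\|r\|^2)$ for all $n,d,r$.

### 2.1. The reflected iteration

Let $\delta_n\equiv1$. With $\mu=\alpha+(1-\alpha)\theta$, equation (5) reads $\alpha(3\mu-1)=(1-\mu)^2$. Substitution shows that its solution curve is parametrized by $M\ge1$:
$$\frac{\theta}{1-\theta}=M-\frac1{2M-1},\qquad \alpha_*(\theta)=\frac1{(M+1)(2M-1)},\qquad \mu=\frac M{M+1}.\tag{9}$$
Thus $\alpha_*$ is continuous and decreasing, with $\alpha_*(0)=\frac12$.

Fix $\theta\in(0,1)$, so that $M>1$. Put $\kappa:=2M-1/M>M$ and $\Omega:=[0,\alpha_*(\theta)]\times[0,\theta]$. For $(a,t)\in\Omega$ write $\mu=a+(1-a)t$ and $d^+=\mu d-ar$, and set
$$\Phi_{a,t}(d,r):=a\|r\|^2+\mu(\kappa-2)\|d\|^2+2\langle d,d^+\rangle-2M\|d^+\|^2.$$

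**Lemma 2.1.** *Let $(\alpha_n,\theta_n)\in\Omega$ for all $n$, and take $c_n:=m_n(\kappa-m_n)$. Then $m_n\le M$ and:*

(i) *$D_n\ge\Phi_{\alpha_n,\theta_n}\ge0$.*

(ii) *At the corner $(a,t)=(\alpha_*(\theta),\theta)$ we have $\Phi_{a,t}(d,r)=(M-1)(2M+1)\|d^+-d\|^2$.*

(iii) *For each compact subset of $\Omega$ that omits this corner there is $\varepsilon>0$ such that, on that subset, $\Phi_{a,t}(d,r)\ge\varepsilon(\|d^+\|^2+a\|d\|^2+a\|r\|^2)$.*

*Proof.* From $\mu_n\le M/(M+1)$ we get $m_n\le M$. For $(a,t)=(\alpha_n,\theta_n)$ we have $m_nd-h_nr=(1+m_{n+1})d^+$, which yields
$$\frac{D_n(d,r)}{1+m_{n+1}}=a\|r\|^2+\mu(\kappa-2)\|d\|^2+2\langle d,d^+\rangle-\Big(1+\frac{(1+\kappa)m_{n+1}}{1+m_{n+1}}\Big)\|d^+\|^2.$$
The right side is at least $\Phi_{a,t}(d,r)$, because $(1+\kappa)M/(1+M)=2M-1$. So (i) follows from (ii) and (iii).

For (ii), substitute $r=(\mu d-d^+)/a$. The coefficients of $\|d\|^2$, $-2\langle d,d^+\rangle$ and $\|d^+\|^2$ are
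$$\mu^2/a+\mu(\kappa-2),\qquad \mu/a-1,\qquad 1/a-2M.$$
By (9), each equals $(M-1)(2M+1)$.

For (iii), put $q:=(1-t)d-r$ and $A:=(1-a)t(\kappa-t)+a(\kappa-1)$. Then $d^+=td+aq$ and
$$\Phi_{a,t}=\Psi-(2M-1)\|d^+\|^2,\qquad \Psi:=A\|d\|^2+a(1-a)\|q\|^2.$$
By Cauchy–Schwarz, the least constant $f\ge0$ with $(2M-1)\|d^+\|^2\le f\Psi$ is
$$f(a,t)=(2M-1)\Big(\frac{t^2}A+\frac a{1-a}\Big),\qquad f(0,0):=0.$$
This function is continuous on $\Omega$. It is strictly increasing in $t$, since $A/t^2$ is strictly decreasing. It is convex in $a$ when $t=\theta$, since $A$ is then positive and affine in $a$.

By (ii), $f=1$ at the corner. Also $f(0,\theta)=(2M-1)\theta/(\kappa-\theta)<1$, because $\theta<M/(M+1)\le\kappa/(2M)$. Hence $f<1$ at every other point of $\Omega$. Now (iii) follows from $\Phi_{a,t}\ge(1-f)\Psi$, $\Psi\ge\|d^+\|^2$, $A\ge a(\kappa-1)$ and $a\le\frac12$. ∎

In particular, (3) satisfies (P) whenever
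$$\sup_n\theta_n<1\quad\text{and}\quad\sup_n\alpha_n<\alpha_*\big(\sup_n\theta_n\big).\tag{10}$$
To see this, apply the lemma with $\theta$ slightly larger than $\sup\theta_n$.

### 2.2. An energy for the residuals

Return to (2) and assume (P). The letter $K$ denotes constants that depend only on the parameter sequences and the data in (P). Constants $K_k$ may also depend on the number $k$ below. Neither depends on $T$, the initial points or any index.

Put
$$X_n:=(d_n,r_n),\qquad \rho_n^2:=\|d_n\|^2+\|r_n\|^2,\qquad \iota_ny:=(-b_ny,y).$$
Then $D_n(\iota_ny)=s_n\|y\|^2$, where $s_n:=\sigma_n+c_nb_n^2-c_{n+1}b_{n+1}^2$. Since $|\sigma_n|\le K\alpha_n$,
$$\varepsilon\alpha_n\le s_n\le K(\alpha_n+b_n),\qquad 0\le\Sigma_N-\sum_{n\le N}s_n\le K,\qquad \varepsilon S_N\le\Sigma_N\le KS_N.\tag{11}$$

For large $k$, the map
$$(a_n)\mapsto\big(\mu_n(1+a_{n+1})+k^{-1}\alpha_n(1+a_{n+1})(a_n-\delta_n)\big)$$
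sends the closed ball of radius $\frac12$ about $(m_n)$ in $\ell^\infty$ into itself, with Lipschitz constant at most $\bar\mu+K/k<1$. Let $(a_n)$ be its fixed point and $\beta_n:=\alpha_n(1+a_{n+1})/k$. Then
$$(1-\beta_n)a_n+\beta_n\delta_n=\mu_n(1+a_{n+1}),\qquad |a_n-m_n|\le\frac Kk,\qquad \frac{\alpha_n}{2k}\le\beta_n\le\frac{K\alpha_n}k<1.\tag{12}$$

Fix $i\ge1$ and define moving averages for $n\ge i$ by
$$(\bar z_i,\bar r_i):=(z_i,r_i),\qquad(\bar z_{n+1},\bar r_{n+1}):=(1-\beta_n)(\bar z_n,\bar r_n)+\beta_n(z_n,r_n).$$
The weights were chosen so that, by (6) and (12),
$$\xi_n:=\bar z_n-x_n-a_nd_n-k\bar r_n\quad\text{satisfies}\quad\xi_{n+1}=(1-\beta_n)\xi_n,\qquad\|\xi_i\|\le Kk\rho_i.\tag{13}$$
Finally, let
$$U_n=(v_n,u_n):=X_n-\iota_n\bar r_n=(d_n+b_n\bar r_n,\ r_n-\bar r_n).$$

We will need a summation rule. For nonnegative sequences,
$$f_{n+1}\le(1-\beta_n)f_n+\eta_n\ \ (n\ge i)\quad\Longrightarrow\quad\sum_{n\ge i}s_nf_n\le Kk\Big(f_i+\sum_{n\ge i}\eta_n\Big).\tag{14}$$
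Indeed, summing the hypothesis bounds $\sum\beta_nf_n$, and hence $\sum\alpha_nf_n$. Lemma 1.2, applied to $b_{n+1}f_{n+1}\le\bar\mu b_nf_n+\alpha_nf_n+K\eta_n$, bounds $\sum b_nf_n$. Then use (11).

**Lemma 2.2.** *Assume* (P). *There is $k_0$, depending only on the parameters, such that for all $k\ge k_0$ and $i\ge1$ there are numbers $\Lambda_n\ge\|\bar r_n\|^2$, $n\ge i$, with*
$$\Lambda_{n+1}\le\Lambda_n-\frac{1-K/k}{k^2}D_n(U_n),\qquad K/k\le\tfrac12,\tag{15}$$
$$\sum_{n\ge i}\Big(D_n(U_n)+s_n(\Lambda_n-\|\bar r_n\|^2)\Big)\le K_k\rho_i^2.\tag{16}$$
*Moreover,*
$$\rho_n\le K\rho_i\qquad\text{for all }n\ge i\ge1.\tag{17}$$

*Proof.* Let $C_n\ge0$ be the number attached to $(\bar z_n,\bar r_n)$ by Lemma 1.1, and let $G_n:=G(z_n-\bar z_n,u_n)$. Then
$$C_i=0,\qquad G_n+C_n\ge0,\qquad C_{n+1}=(1-\beta_n)(C_n+\beta_nG_n).$$
Put $\ell_n:=k+(\delta_n-a_n)b_n$. For large $k$, the number $\omega_n:=3k/(2\ell_n)-1+\beta_n$ lies in $[\frac14,1]$. Therefore
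$$\frac{3k\beta_n}{2\ell_n}G_n-(C_{n+1}-C_n)=\beta_n(\omega_nG_n+C_n)\ge\frac{\beta_n}4(G_n+C_n).\tag{18}$$
By (13),
$$z_n-\bar z_n=(\delta_n-a_n)v_n-\ell_n\bar r_n-\xi_n.\tag{19}$$
Together with $\bar r_{n+1}=\bar r_n+\beta_nu_n$, this gives
$$\frac{\beta_n}{\ell_n}G_n=\|\bar r_n\|^2-\|\bar r_{n+1}\|^2-\frac{\beta_n}{\ell_n}\Big[(1-\beta_n\ell_n)\|u_n\|^2+2(a_n-\delta_n)\langle v_n,u_n\rangle+2\langle\xi_n,u_n\rangle\Big].\tag{20}$$
From (6) and the recursion for $b_n$,
$$v_{n+1}=\mu_nv_n-\alpha_nu_n+b_{n+1}\beta_nu_n.\tag{21}$$

Set
$$L_n:=\|\bar r_n\|^2+\frac2{3k}C_n+\frac{c_n}{k^2}\|v_n\|^2.$$
By (12) we have, uniformly in $n$,
$$k^2\beta_n/\ell_n=h_n+O(\alpha_n/k),\qquad\beta_n\ell_n=h_n+O(1/k),\qquad a_n=m_n+O(1/k).$$
Combine (18), (20) and (21), and use $2|\langle\xi_n,u_n\rangle|\le k\|\xi_n\|^2+\|u_n\|^2/k$. The result is
$$k^2(L_{n+1}-L_n)\le-D_n(U_n)+\frac{K\alpha_n}k(\|v_n\|^2+\|u_n\|^2)+Kk\alpha_n\|\xi_n\|^2-\frac{k\beta_n}6(G_n+C_n).$$
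By (P), the second term on the right is at most $(K/k)D_n(U_n)$. By (12) and (13), $\alpha_n\|\xi_n\|^2\le2k(\|\xi_n\|^2-\|\xi_{n+1}\|^2)$. Hence, for a suitable constant $K'$, the sequence $\Lambda_n:=L_n+K'\|\xi_n\|^2$ satisfies
$$\Lambda_{n+1}\le\Lambda_n-\frac{1-K/k}{k^2}D_n(U_n)-\frac{\beta_n}{6k}(G_n+C_n).$$
This proves (15).

Since $\Lambda_i\le K_k\rho_i^2$, the sums $\sum D_n(U_n)$ and $\sum\beta_n(G_n+C_n)$ are at most $K_k\rho_i^2$. The same bound holds for three further sums:

- $\sum\|v_n\|^2$, by (P), (21) and Lemma 1.2;
- $\sum s_nC_n$, by (14) and $C_{n+1}\le(1-\beta_n)C_n+\beta_n(G_n+C_n)$;
- $\sum s_n\|\xi_n\|^2$, by (13) and (14).

This proves (16).

Finally, take $k=k_0$. Each of $\|\bar r_n\|$, $\|v_n\|$, $\|\xi_n\|$ and $\sqrt{C_n}$ is at most $K\rho_i$. By (19), so is $\|z_n-\bar z_n\|$. The inequality $G_n+C_n\ge0$ gives $\|u_n\|^2\le2\|u_n\|\|z_n-\bar z_n\|+C_n$, so $\|u_n\|\le K\rho_i$. Now (17) follows from $X_n=U_n+\iota_n\bar r_n$. ∎

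## 3. Main results

We first prove weak convergence, and then determine the rate.

**Theorem 3.1.** *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$, and let $\theta\in(0,1)$. Suppose that*

(i) *$0\le\theta_n\le\theta$ and $0\le\alpha_n\le\alpha_*(\theta)$ for all $n$;*

(ii) *$\sum_n\alpha_n=\infty$.*

*Then, for any $x_0,x_1\in H$, the sequence generated by (3) converges weakly to a point of $F(T)$.*

*Proof.* Fix $p\in F(T)$ and take $c_n$ as in Lemma 2.1. By (8), $\Gamma_n$ is nonincreasing and
$$\sum_n\Phi_{\alpha_n,\theta_n}(d_n,r_n)<\infty.\tag{22}$$
Since $c_n\ge(\kappa/M-1)m_n^2$, both $\{w_n\}$ and $\{m_nd_n\}$ are bounded. Hence $\{x_n\}$, $\{d_n\}$ and $\{r_n\}$ are bounded.

*Step 1: $d_n\to0$.* Suppose that $\|d_{n_j+1}\|\to\eta>0$ along a subsequence. By (22) and Lemma 2.1(iii), $(\alpha_{n_j},\theta_{n_j})\to(\alpha_*(\theta),\theta)$. The coefficients of $\Phi_{a,t}$ are continuous in $(a,t)$, so Lemma 2.1(ii) gives $d_{n_j+1}-d_{n_j}\to0$.

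Thus $\|d_{n_j}\|\to\eta$, and the argument can be repeated. For each fixed $l$ we obtain $d_{n_j+1}-d_{n_j+1-l}\to0$. Consequently $\|x_{n_j+1}-x_{n_j+1-l}\|\to l\eta$, which contradicts boundedness when $l$ is large.

*Step 2: $Rx_n\to0$.* In $\Phi_{a,t}$ the coefficient of $\|d\|^2$ is nonnegative, that of $\langle d,r\rangle$ is $O(a)$, and that of $\|r\|^2$ is $a(1-2Ma)$. Moreover, $2M\alpha_*(\theta)<1$ by (9).

Fix $\eta>0$ and let $J:=\{n:\|Rx_n\|>\eta\}$. Since $d_n\to0$ and $\|r_n-Rx_n\|\le2\|d_n\|$, the preceding facts and (22) imply $\sum_{n\in J}\alpha_n<\infty$. By (ii), infinitely many indices lie outside $J$. For large $n\in J$, let $l$ be the last such index before $n$. Then $l\to\infty$ as $n\to\infty$, and (6) gives
$$\|x_n-x_l\|\le\frac1{1-\bar\mu}\Big(\|d_{l+1}\|+\sup_j\|r_j\|\sum_{j\in J,\ j>l}\alpha_j\Big)\to0.$$
As $R$ is 2-Lipschitz and $\|Rx_l\|\le\eta$, we get $\limsup\|Rx_n\|\le\eta$. Hence $Rx_n\to0$.

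By Step 1, $\|x_n-p\|^2-\Gamma_n\to0$, so $\lim\|x_n-p\|$ exists. Lemma 1.3 completes the proof. ∎

For fixed parameter sequences, define the worst-case residuals
$$E_N:=\sup\ \min_{1\le n\le N}\|z_n-Tz_n\|,\qquad E_N^{\rm last}:=\sup\ \|z_N-Tz_N\|.$$
The suprema run over all nonexpansive $T:H\to H$ and all $x_0=x_1$ within distance one of a fixed point of $T$. We measure the residual at $z_n$ because this is where the method evaluates $T$.

**Theorem 3.2.** *Consider (3) under condition (10) or, more generally, (2) under the standing assumptions of Section 2 and* (P). *Suppose that $\sum_n\alpha_n=\infty$, and let $S_N$ and $\Sigma_N$ be given by (7).*

(i) *If $T$ is nonexpansive and $p\in F(T)$, then $\{x_n\}$ converges weakly to a fixed point and, whenever $S_n>0$,*
$$\|x_n-Tx_n\|+\|z_n-Tz_n\|\le K\,\frac{\|x_1-p\|+\|x_1-x_0\|}{\sqrt{S_n}}.$$
*Along each trajectory the left side is $o(S_n^{-1/2})$.*

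(ii) *If $\dim H\ge2$, then*
$$\lim_{N\to\infty}\sqrt{\Sigma_N}\,E_N=e^{-1/2}.$$
*The upper estimate holds in every dimension.*

(iii) *For (3) under (10), suppose in addition that $\inf\alpha_n>0$, $\alpha_{n+1}-\alpha_n\to0$ and $\theta_{n+1}-\theta_n\to0$. Then* (ii) *also holds for $E_N^{\rm last}$.*

*Proof.* **(i)** By (8) and (P), $\sum\alpha_n\rho_n^2\le K\Gamma_1$. By (17), for $0\le j<n$ and with $S_0:=0$,
$$(S_n-S_j)\rho_n^2\le K\sum_{i>j}\alpha_i\rho_i^2.$$
Taking $j=0$ gives the stated bound, since $\|Rx_n\|\le K\rho_n$. Letting $n\to\infty$ and then $j\to\infty$ gives $S_n\rho_n^2\to0$. Weak convergence follows from the convergence of $\Gamma_n$ and Lemma 1.3.

**(ii)** Translate so that $p=0$, $\|x_1\|\le1$ and $d_1=0$. By (8), (P), Lemma 1.2 and the proof of (i),
$$\Gamma_n\le1,\qquad\sum_n\big(D_n(X_n)+\alpha_ng_n+\alpha_n\rho_n^2+\|d_n\|^2\big)\le K,\qquad S_n\rho_n^2\le K.\tag{23}$$
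In particular $\|z_n\|+\rho_n\le K$ and $g_n\le K\rho_n$. Fix $k\ge k_0$ and $i\ge1$, and use the objects of Lemma 2.2. Let $B_n$ be the symmetric bilinear form associated with $D_n$.

*Step 1: there are $\eta_n\ge0$ with*
$$B_n(U_n,\iota_nw_n)\ge(k-1)s_n\|\bar r_n\|^2-\eta_n,\qquad\sum_{n\ge i}\eta_n\le K+K_k\rho_i.\tag{24}$$
We start from
$$B_n(U_n,\iota_nw_n)=B_n(X_n,\iota_nw_n)-s_n\langle\bar r_n,w_n\rangle.$$
For the first term, note that
$$\langle r_n,w_n\rangle=\tfrac12(g_n+\|r_n\|^2)+(m_n-\delta_n)\langle r_n,d_n\rangle,$$
$$\langle d_{n+1},w_{n+1}\rangle=\mu_n\langle d_n,w_n\rangle-\alpha_n\langle r_n,w_n\rangle-h_n\langle d_{n+1},r_n\rangle.$$
By (23) and Lemma 1.2, both $\sum\alpha_n|\langle r_n,w_n\rangle|$ and $\sum|\langle d_n,w_n\rangle|$ are at most $K$. The coefficients of $D_n$ are bounded, and those of $\langle d,r\rangle$ and $\|r\|^2$ are $O(\alpha_n)$. Hence $\sum|B_n(X_n,\iota_nw_n)|\le K$.

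For the second term, define $\bar g_i:=g_i$ and $\bar g_{n+1}:=(1-\beta_n)\bar g_n+\beta_ng_n$. Lemma 1.1 with $z=0$ gives $2\langle\bar z_n,\bar r_n\rangle\le\bar g_n+\|\bar r_n\|^2$. By (13), $w_n=\bar z_n-k\bar r_n-\xi_n+(m_n-a_n)d_n$. Therefore
$$\langle\bar r_n,w_n\rangle\le-(k-1)\|\bar r_n\|^2+\bar g_n+\|\xi_n\|^2+\|d_n\|^2.$$
By (12)–(14) and (23),
$$\sum_{n\ge i}s_n\big(\bar g_n+\|\xi_n\|^2+\|d_n\|^2\big)\le Kk\Big(g_i+\|\xi_i\|^2+\sum_{n\ge i}\beta_ng_n\Big)+K\le K+K_k\rho_i.$$
This proves (24).

*Step 2: two scalar inequalities.* Since $D_n$ is positive semidefinite, for every $\lambda>0$,
$$D_n(X_n)\ge(1-1/k)s_n\|\bar r_n\|^2-kD_n(U_n),$$
$$k^{-2}D_n(U_n)\ge\frac{2\lambda}kB_n(U_n,\iota_nw_n)-\lambda^2s_n\|w_n\|^2.$$
Insert the first inequality in (8). Insert the second in (15), using (24) and $\|w_n\|^2\le\Gamma_n$. We obtain
$$\Gamma_{n+1}\le\Gamma_n-s_n\Lambda_n+\nu_n,\qquad\Lambda_{n+1}\le\Lambda_n-2\lambda s_n\Lambda_n+\lambda^2s_n\Gamma_n+\lambda\nu_n,\tag{25}$$
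where
$$\nu_n:=2s_n(\Lambda_n-\|\bar r_n\|^2)+kD_n(U_n)+\frac Kk\big(s_n\|\bar r_n\|^2+\eta_n\big).$$
Since $s_n\|\bar r_n\|^2\le2D_n(X_n)+2D_n(U_n)$, estimates (16), (23) and (24) give
$$\sum_{n\ge i}\nu_n\le K/k+K_k\rho_i.$$

*Step 3: the upper estimate.* For large $N$ choose $\lambda:=1/\sum_{n=i}^{N-1}s_n$, and put
$$t_n:=\lambda s_n\le1,\qquad\tau_n:=\sum_{j=i}^{n-1}t_j,\qquad Z_n:=(1-\tau_n)\Gamma_n+\tau_n\Lambda_n/\lambda.$$
For $i\le n<N$, multiply the inequalities (25) by $1-\tau_{n+1}$ and $\tau_{n+1}/\lambda$, respectively, and add:
$$Z_{n+1}\le(1-t_n)Z_n+t_n^2(\Gamma_n-\Lambda_n/\lambda)+\nu_n\le e^{-t_n}Z_n+t_n^2+\nu_n.$$
We have $Z_i\le1$, $\tau_N=1$ and $\sum_{n=i}^{N-1}t_n^2\le K\lambda$. Hence
$$\Lambda_N/\lambda=Z_N\le e^{-1}+K\lambda+K/k+K_k\rho_i.$$
Given $\eta>0$, first fix $k$ large. Then fix $i$ large, using $\rho_i\le KS_i^{-1/2}$. By (11) there is $N_0$ such that
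$$\Sigma_N\Lambda_N\le e^{-1}+\eta\qquad(N\ge N_0).\tag{26}$$
None of $k$, $i$, $N_0$ depends on $T$ or $x_1$.

Let $j=j(N)$ be the last index with $S_N-S_j\ge\sqrt{S_N}$. Then $j\to\infty$ and $\Sigma_j/\Sigma_N\to1$. By (15) and (P), $\sum_{n>j}\alpha_n\|u_n\|^2\le K_k\Lambda_j$. So some $n\in(j,N]$ satisfies $\|u_n\|^2\le K_k\Lambda_j/\sqrt{S_N}$. For this $n$,
$$\|r_n\|\le\|\bar r_n\|+\|u_n\|\le\big(1+K_kS_N^{-1/4}\big)\sqrt{\Lambda_j}.$$
With (26), and since $\eta$ is arbitrary, this proves $\limsup\Sigma_NE_N^2\le e^{-1}$.

*Step 4: the lower estimate.* Identify a plane in $H$ with $\mathbb C$. For large $N$, let $T$ rotate this plane through an angle $\varphi$ with $|1-e^{\mathrm i\varphi}|^2=\lambda:=1/\Sigma_N$, and let $T$ fix its orthogonal complement. Take $x_0=x_1=1$.

Then $g_n=0$ and $|r_n|^2=\lambda|z_n|^2$. By (6) and (23), $|d_n|\le K\sqrt\lambda$, so
$$|r_n|^2=\lambda\big(\Gamma_n+O(\sqrt\lambda)\big).\tag{27}$$
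The sequence $q_n:=d_n+b_nr_n$ satisfies $q_1=0$ and $q_{n+1}=\mu_nq_n+b_{n+1}(r_{n+1}-r_n)$. Also $|r_{n+1}-r_n|\le K\sqrt\lambda(|d_n|+|d_{n+1}|)$. Hence $\sum|q_n|^2\le K\lambda$.

Since $X_n=\iota_nr_n+(q_n,0)$, Cauchy–Schwarz and (23) give
$$\sum_n\big|D_n(X_n)-s_n|r_n|^2\big|\le K\sqrt\lambda.$$
Thus (8) and (27) show that $\Gamma_{n+1}=(1-\lambda s_n)\Gamma_n$, up to errors whose absolute sum over $n\le N$ is $O(\sqrt\lambda)$. As $\lambda\sum_{n\le N}s_n\to1$ and $\{s_n\}$ is bounded, $\Gamma_{N+1}=e^{-1}+o(1)$. Because $\Gamma_n$ is nonincreasing, (27) gives $\Sigma_N\min_{n\le N}|r_n|^2\ge e^{-1}-o(1)$.

**(iii)** Since $E_N^{\rm last}\ge E_N$, only the upper estimate is needed. Keep $k$ and $i$ as in (26), and fix an integer $W\ge1$. By (15), (P) and $\inf\alpha_n>0$, for large $N$ there is $n\in[N-W,N)$ with
$$\|v_n\|^2+\|u_n\|^2\le K_k\Lambda_{N-W}/W.$$
Run (3) from $x_{n-1},x_n$ with the parameters frozen at $(\alpha_n,\theta_n)$, and mark this run by primes. On the at most $W$ remaining steps, the frozen and true parameters differ by $o(1)$. Hence (6), (23) and the Lipschitz continuity of $R$ give $\|r_N-r_N'\|=o(\Sigma_N^{-1/2})$, uniformly in $T$ and $x_1$.

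Let $h:=\alpha_n/(1-\mu_n)$, and let $c\in[0,K]$ be the coefficient that Lemma 2.1 assigns to the frozen parameters. The differences $x'_{j+1}-x'_j$ obey (6) with residuals $r'_{j+1}-r'_j$, and $G(z'_{j+1}-z'_j,r'_{j+1}-r'_j)\ge0$. The algebraic identity (8), applied to these differences with $p=0$, shows that
$$h^2\|r_j'\|^2+c\|d'_{j+1}-d'_j\|^2$$
is nonincreasing for $j\ge n$.

At $j=n$ we have $r'_n=r_n$ and
$$d'_{n+1}-d'_n=-(1-\mu_n)\big(v_n+hu_n+(h-b_n)\bar r_n\big).$$
The recursion for $b_n$ and slow variation give $b_n-\alpha_n/(1-\mu_n)\to0$. Therefore
$$\|r_N\|\le\big(1+K_kW^{-1/2}+o(1)\big)\sqrt{\Lambda_{N-W}}+o(\Sigma_N^{-1/2}).$$
Apply (26), and let $N\to\infty$, $W\to\infty$ and $\eta\to0$, in this order. ∎

**Remark 3.3.** If $(\alpha_n,\theta_n)\to(\alpha,\theta)\in(0,1)\times[0,1)$ in (3), then $\Sigma_N/N$ tends to
$$\sigma(\alpha,\theta)=\frac{\alpha\big((1-\mu)^2-\alpha(3\mu-1)\big)}{(1-\mu)^3},\qquad\mu=\alpha+(1-\alpha)\theta.\tag{28}$$
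Under (4), the limit $\alpha=\sup\alpha_n$ satisfies $(1-\alpha)(1-\theta)^2>2\alpha$. Hence
$$(1-\mu)^2-\alpha(3\mu-1)=(1-\mu)(1-\mu+3\alpha)-2\alpha\ge(1-\alpha)(1-\theta)^2-2\alpha>0,$$
so (10) holds. Theorem 3.2 therefore contains [10, Theorem 3.1]. Under the same hypotheses, and for $\dim H\ge2$, it adds $E_N^{\rm last}\sim(e\,\sigma(\alpha,\theta)N)^{-1/2}$.

**Remark 3.4** (sharpness). Let $\dim H\ge2$.

(a) Take constant parameters $(\alpha,\theta)\in(0,1)\times[0,1)$ and $T=e^{\mathrm i\varphi}$ on a plane. Then $x_n=\zeta^n$ solves (3) if
$$(\zeta-1)(\zeta-\mu)+\alpha(1-e^{\mathrm i\varphi})(2\zeta-1)=0.$$
The root near $1$ is analytic in $\varphi$, equals $1+\mathrm i\alpha\varphi/(1-\mu)+O(\varphi^2)$, and has modulus even in $\varphi$. So (8) with $c_n=0$ gives
$$|\zeta|^2=1-\sigma(\alpha,\theta)\varphi^2+O(\varphi^4).$$
If $\alpha>\alpha_*(\theta)$, then $\sigma<0$ and the iterates are unbounded for small $\varphi\ne0$. If $\alpha=\alpha_*(\theta)$, then $\sigma=0$, and $\varphi=N^{-1/4}$ keeps the first $N$ residuals of order $N^{-1/4}$. Thus the bound in Theorem 3.1 is optimal, and the uniform estimate in Theorem 3.2(i) needs the strict inequality in (10).

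(b) Theorem 3.1 does not extend to $\theta=0$. For $\alpha_n\equiv\frac12$, $\theta_n\equiv0$ and $T=-I$, the sequence $(-1)^nx_0$ solves (3).

(c) The condition $\sum\alpha_n=\infty$ is necessary. Let $R$ be the projection onto the closed unit ball. Then $T=I-R$ is nonexpansive and $F(T)=\{0\}$. If $\sum\alpha_n<\infty$ and $x_0=x_1$, then (6) gives $\sum\|d_n\|\le\sum\alpha_n/(1-\bar\mu)$. From a distant starting point the iterates therefore converge to a nonzero vector.

**Corollary 3.5.** *For (1) with $\alpha_n\ge0$, $\sup\alpha_n<1$, $\sum\alpha_n=\infty$ and $\dim H\ge2$,*
$$E_N^{\rm last}=E_N\sim\Big(e\sum_{n\le N}\alpha_n(1-\alpha_n)\Big)^{-1/2}.$$

*Proof.* Here $\theta_n=\delta_n=m_n=0$ and $\sigma_n=\alpha_n(1-\alpha_n)$. With $c_n\equiv c:=(1-\sup\alpha_n)/2$ we have $D_n(d,r)\ge c\alpha_n\|r\|^2+c\|d\|^2$, so (P) holds. The residuals of (1) are nonincreasing, so Theorem 3.2(ii) gives the claim. ∎

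## 4. Applications

Consider the inclusion $0\in\mathcal Ax+\mathcal Bx+\mathcal Cx$, where $\mathcal A,\mathcal B$ are maximal monotone and $\mathcal C$ is $\chi$-cocoercive. Let $0<\gamma<2\chi$ and $\omega:=2\chi/(4\chi-\gamma)$, and write $J_{\gamma\mathcal A}:=(I+\gamma\mathcal A)^{-1}$. Davis and Yin [6, Proposition 2.1 and Lemma 2.2] showed that
$$V:=I-J_{\gamma\mathcal B}+J_{\gamma\mathcal A}(2J_{\gamma\mathcal B}-I-\gamma\mathcal CJ_{\gamma\mathcal B})$$
is $\omega$-averaged and that the solution set is $J_{\gamma\mathcal B}(F(V))$. Thus $T:=I+(V-I)/\omega$ is nonexpansive, and (3) becomes
$$\begin{cases}z_n=2x_n-x_{n-1},\qquad y_n=x_n+\theta_n(x_n-x_{n-1}),\\ p_n=J_{\gamma\mathcal B}z_n,\qquad q_n=J_{\gamma\mathcal A}(2p_n-z_n-\gamma\mathcal Cp_n),\\ x_{n+1}=y_n+\alpha_n(z_n-y_n)+\dfrac{\alpha_n}\omega(q_n-p_n).\end{cases}\tag{29}$$
This is the method of [10, Section 4], with variable inertia and rescaled relaxation.

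**Theorem 4.1.** *Suppose that the inclusion has a solution and that the parameters satisfy the hypotheses of Theorem 3.1. Then (29) converges weakly to a point $x^*$ such that $J_{\gamma\mathcal B}x^*$ is a solution. If (10) also holds, then $\|p_n-q_n\|=o(S_n^{-1/2})$ and, when $x_0=x_1$,*
$$\min_{n\le N}\|p_n-q_n\|\le(1+o(1))\,\frac{\omega\operatorname{dist}(x_1,F(V))}{\sqrt{e\Sigma_N}},$$
*where $o(1)$ depends only on the parameter sequences.*

*Proof.* We have $F(T)=F(V)$ and $p_n-q_n=\omega(z_n-Tz_n)$. Apply Theorems 3.1 and 3.2 after rescaling the initial distance. ∎

The choices $\mathcal B=0$ and $\mathcal C=0$ give forward–backward and Douglas–Rachford methods, respectively.

## 5. Numerical comparison

Under the hypotheses of Theorem 3.2(ii), suppose that $\Sigma_N/N\to\sigma>0$. The worst-case number of iterations needed to reach residual $\tau$ is then asymptotic to $1/(e\sigma\tau^2)$ as $\tau\to0$, so a larger $\sigma$ is better. The values below are computed from (7) and (28).

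| Method | Parameters | $\sigma$ | Satisfies (4) |
|---|---|---|---|
| (1) | $\alpha=1/2$ | $0.250$ | – |
| (3) | $\alpha=1/10,\ \theta=1/2$ | $0.151$ | yes |
| (3) | $\alpha_n$ alternately $2/5$ and $1/5$, $\theta=0$ | $0.417$ | no |
| (3) | $\alpha=1/\sqrt7,\ \theta=0$ | $0.528$ | no |

The last row is the optimal constant choice. Indeed, put $h=\alpha/(1-\mu)$ and $m=\mu/(1-\mu)$. Then $m\ge h$, with equality only for $\theta=0$, and
$$\sigma=h\big(1-h(2m-1)\big)\le h+h^2-2h^3\le\frac{10+7\sqrt7}{54}.$$
The maximum is attained at $h=(1+\sqrt7)/6$, that is, at $\alpha=1/\sqrt7>\frac13$. For (1) we always have $\sigma_n\le\frac14$. The ratio of the two optimal values is the factor $(20+14\sqrt7)/27$ stated in the introduction.

## 6. Final remarks

For $0<\theta<1$ and parameters in $[0,\alpha_*(\theta)]\times[0,\theta]$, the divergence of $\sum\alpha_n$ alone decides whether (3) converges weakly to a fixed point for every nonexpansive mapping that has one. Uniformly below the critical relaxation, $\Sigma_N$ determines the worst-case complexity, and plane rotations are asymptotically extremal among all nonexpansive mappings.

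Two questions are not settled here. When the additional hypotheses of Theorem 3.2(iii) fail, we have determined the order of $E_N^{\rm last}$ for (3), but not its leading constant. At the critical relaxation we have proved convergence and, for constant parameters, a worst-case lower bound of order $N^{-1/4}$, but no matching upper bound.
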